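# On Graph Reconstruction from Separately Stored Features and Edges: Fast Learning Rates and Communication

Claude

*Autonomous unpublished manuscript*

How many bits must be exchanged to reach the fast rates of Papa, Clémençon and Bellet (2016) when one party holds the node features and another holds the graph? Section 1 gives the answer for arbitrary interactive protocols and relates it to earlier work. Section 2 contains the proofs. Section 3 treats the case where the data are spread over the nodes.

## 1 Main Results and Remarks

### 1.1 Setting

The features $X_1,\dots,X_n$ are i.i.d. with law $\mu$ on $\mathcal X$. Given the features, the edges $e_{i,j}$, indexed by $\Theta_n=\{(i,j):i<j\}$, are independent Bernoulli variables with symmetric parameter $\eta(X_i,X_j)$. A rule is a symmetric map $g:\mathcal X^2\to\{0,1\}$. Its risk is $\mathcal R(g)=\mathbb P\{g(X_1,X_2)\ne e_{1,2}\}$, and its excess risk over a Bayes rule $g^*$ is

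$$\Lambda(g)=\mathbb E\big[\,|2\eta(X_1,X_2)-1|\;\mathbb I\{g(X_1,X_2)\neq g^*(X_1,X_2)\}\big].$$

Call $g$ *reflexive* if $g(a,a)=1$ for all $a$. Every rule that links two nodes when their distance is at most some threshold is reflexive.

We suppose that a *feature holder* knows $(X_i)$ and a *graph holder* knows $(e_{i,j})$, as when a retailer and a social network have the same users. A *$b$-bit protocol* uses shared randomness and exchanges at most $b$ bits, in any number of rounds. A designated party then outputs a rule $\hat g$, which may depend on its own data.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm.

### 1.2 On Fast Rates and the Number of Bits

Let $\mathcal X$ have $K$ elements, with $2\le K\le n$. The reflexive rules then form a class of VC-dimension $K(K-1)/2$.

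**Theorem 1.** *If $b\ge 2K\lceil\log_2(n+1)\rceil$, there is a $b$-bit protocol, consisting of one message from the feature holder, such that for all $(\mu,\eta)$,*

$$\mathbb E\Lambda(\hat g)\le C\left(\frac Kn+\min\left\{\frac{K\log K}{b},\ \sqrt{\frac{\log K}{n}}\right\}\right).$$

**Theorem 2.** *For every $b\ge1$ and every $b$-bit protocol, there is a distribution $(\mu,\eta)$ with a reflexive Bayes rule such that*

$$\mathbb E\Lambda(\hat g)\ge c\left(\frac Kn+\min\left\{\frac Kb,\ \frac1{\sqrt n}\right\}\right).$$

The bounds differ by a factor of order at most $\log K$, which we do not remove. For fixed $K$ they determine the minimax rate:

| Bits exchanged | Minimax excess risk |
|---|---|
| $\log n\lesssim b\le\sqrt n$ | $1/\sqrt n$ |
| $\sqrt n\le b\le n$ | $1/b$ |
| $b\ge n$ | $1/n$ |

Three consequences deserve mention.

- A logarithmic number of bits gives the slow rate $1/\sqrt n$. No improvement in order is possible until $\sqrt n$ bits have been exchanged.
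- For fixed $K$, interaction improves none of these rates.
- Theorem 2 with $K=2$ applies to any class containing two distinct reflexive rules, on any feature space. It suffices to put $\mu$ on a pair of points where the two rules differ. Thus the rate $O(\log n/n)$ costs $\Omega(n/\log n)$ bits, even when the Bayes rule is known to be one of the two.

The lower bound rests on an inequality for a Gaussian model. Partition $\Theta_n$ into blocks $u=1,\dots,D$. Let $x$ be uniform on $\{\pm1\}^n$ and put $\theta_{ij}=x_ix_j$. For $\tau\in\mathbb R^D$, let

$$Y_{ij}=\tau_u\theta_{ij}+\text{independent }\mathcal N(0,1)\text{ noise},\qquad (i,j)\in u.\tag{1}$$

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let one party hold $x$ and the other hold $Y$. Let $\mathcal A_1,\dots,\mathcal A_D$ be events determined by the transcript and the shared randomness of a $b$-bit protocol. If $\max_u|\tau_u|\le c_0/\sqrt n$, then*

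$$\sum_{u=1}^D\Big(\frac{\partial}{\partial\tau_u}\mathbb P_\tau(\mathcal A_u)\Big)^2\le C(b^2+n).$$

### 1.3 Sending Nodes vs. Sending Pairs of Nodes

Papa et al. (2016) recommend sampling pairs over sampling nodes, because it gives a smaller variance for the same number of terms. Their guarantee for $B$ sampled pairs decays like $1/\sqrt B$, up to logarithms.

Counting bits reverses this preference. The features of $m$ nodes cost $m\lceil\log_2K\rceil$ bits and make $\binom m2$ pairs usable. By Theorem 2, sampling nodes is optimal among all protocols, up to a factor $\log K$, as soon as $b\ge K\sqrt n$.

For smaller budgets, the graph holder does better by denoising the graph alone and then asking for a few representatives of each feature value. This stops working at the scale $1/\sqrt n$, which is the scale of the community detection threshold (Mossel et al., 2015).

### 1.4 Related Work

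Biau and Bleakley (2006) introduced graph reconstruction and proved slow rates. Papa et al. (2016) obtained the rate $\log n/n$ without a noise condition, and Wang et al. (2018) extended their analysis to incomplete graphs. Clémençon et al. (2016) and Davy et al. (2026) analyze sampling schemes for pairwise risks. We know of no earlier communication lower bound for graph reconstruction.

The closest result is due to Hadar et al. (2019), who showed that $b$ bits estimate the correlation between two separately held vectors with error of order $1/\sqrt b$. This is the statistical counterpart of the Gap-Hamming bound of Chakrabarti and Regev (2012). In those problems the signal is linear in each party's input, whereas in (1) it is quadratic in $x$.

The direct adaptations of known arguments fall short of $1/b$. Revealing one side of a bipartite instance makes the signal linear, but leads only to $1/\sqrt{nb}$. Fourier level inequalities, used for one-way protocols by Gavinsky et al. (2007), lead only to $b^{-3/2}$ when applied to each party separately. Girish et al. (2023) treat interactive protocols for a signal that is quadratic in both inputs, and bound its correlation with the protocol by $O(b^{3/2}\log^3n)$.

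Our main new step is Lemma 4. Making the existing correlation public before differentiating follows Hadar et al. (2019). Bounding the trace of the Fisher information follows Barnes et al. (2020). Covariances of large Gaussian sets were used for Gap-Hamming by Vidick (2012). Lemma 5 combines arguments of Bauerschmidt and Bodineau (2019) and Adamczak and Wolff (2015). Adamczak et al. (2019) proved inequalities of that type under Dobrushin's condition.

## 2 Technical Proofs

### 2.1 Proof of Theorem 1

We give two protocols and use whichever has the smaller bound.

**Sending nodes.** The feature holder sends $X_1,\dots,X_m$, where $m=\min\{n,\lfloor b/\lceil\log_2K\rceil\rfloor\}\ge2$. For each pair of values $\{a,a'\}$, the graph holder outputs the majority label among the $N_{aa'}$ pairs of these nodes that carry those values.

Put $s=|2\eta(a,a')-1|$. Given the features, Hoeffding's inequality bounds $s$ times the error probability by

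$$s\,e^{-N_{aa'}s^2/2}\le(1+N_{aa'})^{-1/2}.$$

Let $m'=\lfloor m/2\rfloor$. Let $U$ count the value $a$ among the first $m'$ nodes, and let $U'$ count $a'$ among the next $m'$. These counts are independent and $N_{aa'}\ge UU'$. If both are positive, then $1+UU'\ge(1+U)(1+U')/2$. Both $\mathbb P(U=0)$ and $\mathbb E(1+U)^{-1}$ are at most $1/(m'\mu_a)$. Hence

$$\mathbb E\Lambda(\hat g)\le\sum_{a,a'}\frac{\mu_a\mu_{a'}}{m'}\left(\frac1{\mu_a}+\frac1{\mu_{a'}}+\sqrt{\frac2{\mu_a\mu_{a'}}}\right)\le\frac{12K}m,\tag{2}$$

where the sum runs over the support of $\mu$.

**Sending representatives.** The graph holder computes the least squares $K$-block estimate $(\hat\eta_{ij})$, which is symmetric and uses the graph only. Put $\Delta_{ij}=\hat\eta_{ij}-\eta(X_i,X_j)$, with $\hat\eta_{ii}=0$. Gao et al. (2015, Theorem 2.1) bound the expected sum of squared off-diagonal errors by $C(K^2+n\log K)$, for every $K$-block model. The diagonal adds at most $n$, so

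$$\mathbb E\big[\,|\Delta|^2\mid X_1,\dots,X_n\big]\le C(K^2+n\log K).$$

Let $n_a$ be the number of nodes with value $a$. For each $a$, the feature holder sends two independent uniform indices $I_a,I'_a$ of such nodes, or zeros if $n_a=0$. Fix an order on $\mathcal X$. For observed values $a\le a'$, the output is $\hat g(a,a')=\mathbb I\{\hat\eta_{I_aI'_{a'}}>1/2\}$.

Unobserved values contribute at most $2\sum_a\mu_a(1-\mu_a)^n\le2K/n$ to the expected excess risk. For observed values, an error forces $|2\eta(a,a')-1|\le2|\Delta_{I_aI'_{a'}}|$. By Cauchy–Schwarz, their contribution given the data is at most

$$2\sum_{i,j}\frac{\mu_{X_i}\mu_{X_j}}{n_{X_i}n_{X_j}}|\Delta_{ij}|\le2|\Delta|\sum_{a:\,n_a>0}\frac{\mu_a^2}{n_a}.$$

The last sum depends only on the features and has expectation at most $2/n$. This gives the bound $C(K/n+\sqrt{\log K/n})$. ∎

### 2.2 Proof of Theorem 2

Let $k=\lfloor K/2\rfloor$, and let $X_i=(\gamma_i,x_i)$ be uniform on a subset of $\mathcal X$ identified with $\{1,\dots,k\}\times\{\pm1\}$. Index the unordered pairs $\{\gamma,\gamma'\}$, with $\gamma=\gamma'$ allowed, by $u=1,\dots,D$. Here $D=k(k+1)/2$, so that $K/5\le\sqrt D\le K$.

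For $0<h\le1/4$ and $\tau\in[0,2h]^D$, set

$$\eta\big((\gamma,x),(\gamma',x')\big)=\Phi\big(h+\tau_{\{\gamma,\gamma'\}}\,xx'\big),$$

where $\Phi$ is the standard normal distribution function. Set $\eta=1$ off the support of $\mu\otimes\mu$. The Bayes rule is reflexive. Given $(\gamma_i)$, the graph can be generated from (1) as $e_{i,j}=\mathbb I\{Y_{ij}+h>0\}$.

For $u=\{\gamma,\gamma'\}$ with $\gamma\le\gamma'$, let $p_u(\tau)$ be the probability that $\hat g$ vanishes on the pair $\{(\gamma,1),(\gamma',-1)\}$. We use a continuous form of Assouad's argument:

$$\text{if }\ \sup_\tau\sum_u(\partial_up_u)^2\le L^2\ \text{ and }\ h\le\frac K{20L},\quad\text{then}\quad\sup_\tau\mathbb E_\tau\Lambda(\hat g)\ge\frac h{64}.\tag{3}$$

To prove (3), draw $\tau$ uniformly from the cube. The pair attached to $u$ has probability $1/(2k^2)$. On it, $2\eta-1$ has the sign of $h-\tau_u$ and modulus at least $|h-\tau_u|/2$. Let $\omega_u$ be the oscillation of $s\mapsto\mathbb E[p_u\mid\tau_u=s]$. This pair contributes on average at least

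$$\frac1{4k^2}\,\mathbb E\big[(h-\tau_u)_+\,p_u+(\tau_u-h)_+(1-p_u)\big]\ge\frac h{16k^2}(1-\omega_u).$$

Moreover,

$$\sum_u\omega_u\le2h\sum_u\mathbb E|\partial_up_u|\le2hL\sqrt D\le D/2.$$

Summing over $u$ and using $D\ge k^2/2$ proves (3).

Given $(\gamma_i)$, the score for $\tau_u$ in (1) has variance equal to the size of block $u$. By Cauchy–Schwarz, $L=n$ is therefore admissible for every protocol. Then (3) gives the lower bound $cK/n$, which finishes the proof if $K>\sqrt n$.

Suppose now that $K\le\sqrt n$, and put $b'=\max\{b,K\sqrt n\}$. Append the $D$ relevant values of $\hat g$ to the transcript. Its length becomes at most $b+K^2\le2b'$. Theorem 3, applied conditionally on $(\gamma_i)$ and followed by Jensen's inequality, shows that $L=Cb'$ is admissible whenever $2h\le c_0/\sqrt n$. Taking

$$h=\frac{cK}{b'}=c\min\Big\{\frac Kb,\frac1{\sqrt n}\Big\}$$

with $c$ small enough, we conclude by (3). ∎

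### 2.3 Proof of Theorem 3

For a symmetric matrix $J$, let $\nu_J$ be the law on $\{\pm1\}^n$ proportional to $\exp(x^\top Jx/2)$. We need the following lemma, proved in Section 2.4.

**Lemma 4.** (RECTANGLES) *Let $x\sim\nu_J$ with $\|J\|\le1/8$, and put $\tilde\theta=\theta-\mathbb E\theta$. Let $Z$ be an independent standard Gaussian vector in $\mathbb R^{\Theta_n}$. Partition the range of $(x,Z)$ into at most $2^b$ measurable rectangles $A\times B$, and let $\Pi$ be the rectangle containing $(x,Z)$. Then*

$$|\mathbb E\theta|^2\le Cn\qquad\text{and}\qquad\mathbb E\big\langle\tilde\theta,\ \mathbb E[Z\mid\Pi]\big\rangle^2\le C(b+1)^2.$$

By Jensen's inequality we may fix the shared randomness. Write $\tau_{ij}=\tau_u$ for $(i,j)\in u$, and let $\langle\cdot,\cdot\rangle_u$ be the inner product restricted to block $u$. Represent (1) as

$$Y=\frac{W+Z}{\sqrt2},\qquad W_{ij}=\sqrt2\,\tau_{ij}\theta_{ij}+Z^0_{ij},$$

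where $Z$ and $Z^0$ are standard Gaussian and $x,Z,Z^0$ are independent. Increasing $\tau_u$ by $\delta$ has the same effect on $Y$ as shifting $Z$ by $\sqrt2\,\delta\theta$ on block $u$. Differentiating the Gaussian density gives

$$\partial_u\mathbb P_\tau(\mathcal A_u)=\sqrt2\;\mathbb E[d_u(W)],\qquad d_u(W)=\mathbb E\big[\mathbb I_{\mathcal A_u}\langle\theta,Z\rangle_u\mid W\big].$$

It suffices to bound $\mathbb E\sum_ud_u^2$.

Given $W$, the vectors $x$ and $Z$ are independent, and $x\sim\nu_J$ with $J_{ii}=0$ and

$$J_{ij}=\sqrt2\,\tau_{ij}W_{ij}=2\tau_{ij}^2\theta_{ij}+\sqrt2\,\tau_{ij}Z^0_{ij}.$$

The first matrix on the right has norm at most $2c_0^2$. The second has independent centered Gaussian entries above the diagonal, with variances at most $2c_0^2/n$. Its norm is thus at most $Cc_0$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8). Choose $c_0$ so that $\mathbb P(\|J\|>1/8)\le4e^{-n}$. Since $\sum_ud_u^2\le n^2$ always, this event contributes at most a constant.

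Now fix $W$ with $\|J\|\le1/8$, and take expectations conditionally on it. The transcripts partition the range of $(x,Z)$ into at most $2^b$ rectangles, and each $\mathcal A_u$ is a union of them. With $m=\mathbb E[Z\mid\Pi]=\mathbb E[Z\mid\Pi,x]$, we have

$$d_u=\mathbb E\big[\mathbb I_{\mathcal A_u}\langle\tilde\theta,m\rangle_u\big]+\mathbb E\big[\mathbb I_{\mathcal A_u}\langle\mathbb E\theta,Z\rangle_u\big].$$

Introducing independent Rademacher variables $(\sigma_u)$, we obtain

$$\sum_ud_u^2\le2\,\mathbb E_\sigma\,\mathbb E\Big(\sum_u\sigma_u\langle\tilde\theta,m\rangle_u\Big)^2+2|\mathbb E\theta|^2.$$

For fixed $\sigma$, multiplying block $u$ of $Z$ by $\sigma_u$ preserves the law of $Z$ and maps rectangles to rectangles. Lemma 4 therefore bounds the right-hand side by $C(b^2+n)$. ∎

### 2.4 Proof of Lemma 4

We identify each function on $\{\pm1\}^n$ with its multilinear extension, and take derivatives in that sense. For a tensor $T$ of order $d$, let $\|T\|_{\rm inj}$ be the supremum of $\langle T,v_1\otimes\dots\otimes v_d\rangle$ over unit vectors. It is at most $|T|$. The next lemma is proved in Section 2.5.

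**Lemma 5.** (MOMENTS) *Let $x\sim\nu_J$ with $\|J\|\le1/8$, and let $1\le d\le4$. Let $f$ have degree at most $d$, with $\mathbb E\nabla^jf=0$ for $0\le j<d$. Then, for all $p\ge2$,*

$$\|f\|_p\le C\big(p^{(d-1)/2}|\nabla^df|+p^{d/2}\|\nabla^df\|_{\rm inj}\big).$$

Since $\nu_J$ is invariant under $x\mapsto-x$, odd functions have mean zero. The cases $d=1$ and $d=2$ thus give

$$\|\mathbb E\,xx^\top\|\le C,\qquad\|\langle\tilde\theta,v\rangle\|_p\le Cp\,|v|\quad\text{for all }v\in\mathbb R^{\Theta_n}.\tag{4}$$

In particular $|\mathbb E\theta|^2\le|\mathbb E\,xx^\top|^2\le Cn$, which is the first claim.

**A decomposition.** For a symmetric matrix $Q$ indexed by $\Theta_n$, define

- $F_Q(x)=\tilde\theta^\top Q\,\tilde\theta$,
- $F^{(2)}_Q(x)=\mathbb EF_Q+\sum_{i<j}\mathbb E[\partial_i\partial_jF_Q]\,\tilde\theta_{ij}$,
- $F^{(4)}_Q(x)=F_Q(x)-F_Q^{(2)}(x)$.

The expectations here are over $\nu_J$ with $Q$ held fixed, so all three functions are linear in $Q$. We claim that for $p\ge2$,

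$$\|F^{(2)}_Q\|_p\le Cp\operatorname{tr}Q\qquad\text{if }Q\succeq0,\tag{5}$$

$$\|F^{(4)}_Q\|_p\le C\big(p^{3/2}|Q|+p^2\|Q\|\big)\qquad\text{for all }Q.\tag{6}$$

For (5), linearity reduces us to $Q=vv^\top$. Then $F_Q=\varphi^2$ with $\varphi=\langle\tilde\theta,v\rangle$. Let $M$ be the symmetric matrix with entries $v_{ij}$ and zero diagonal, and let $y=Mx=\nabla\varphi$. The product rule on the cube is

$$\partial_i(f_1f_2)=f_1\partial_if_2+f_2\partial_if_1-2x_i\,\partial_if_1\,\partial_if_2.$$

Applying it twice gives, for $i\ne j$,

$$\partial_i\partial_j(\varphi^2)=2\varphi M_{ij}+2y_iy_j-4M_{ij}(x_iy_i+x_jy_j)+4x_ix_jM_{ij}^2.$$

Hence

$$|\nabla^2F_Q|\le2|\varphi||M|+2|y|^2+8|M||y|+4|M|^2.$$

By (4), both $\mathbb E\varphi^2$ and $\mathbb E|y|^2$ are at most $C|v|^2$. So $\mathbb EF_Q+|\mathbb E\nabla^2F_Q|\le C|v|^2$, and another use of (4) proves (5).

For (6), note that $F_Q^{(4)}$ and its Hessian have mean zero by construction. Its first and third derivatives are odd, so Lemma 5 applies with $d=4$. The tensor $T=\nabla^4F^{(4)}_Q$ vanishes unless its indices are distinct, in which case

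$$T_{ijkl}=2(Q_{ij,kl}+Q_{ik,jl}+Q_{il,jk}),$$

with pairs read as unordered. Thus $|T|\le C|Q|$.

Given unit vectors $v_1,\dots,v_4$, assign each index independently and uniformly to one of four sets $S_1,\dots,S_4$. Then

$$\sum_{i,j,k,l\text{ distinct}}Q_{ij,kl}\,v_{1i}v_{2j}v_{3k}v_{4l}=4^4\,\mathbb E\sum_{i\in S_1,\,j\in S_2}\ \sum_{k\in S_3,\,l\in S_4}(v_{1i}v_{2j})\,Q_{ij,kl}\,(v_{3k}v_{4l}).$$

The double sum pairs $Q$ with two vectors of norm at most one. Hence $\|T\|_{\rm inj}\le6\cdot4^4\|Q\|$, and (6) follows.

**Mean and covariance on a rectangle.** On a rectangle $A\times B$ of positive probability, put

$$p=2+\log\frac1{\mathbb P(A\times B)},\qquad m=\mathbb E[Z\mid Z\in B],\qquad\Sigma=\operatorname{Cov}(Z\mid Z\in B).$$

The conditional law of $Z$ has relative entropy $\log(1/\mathbb P(Z\in B))\le p$ with respect to $\mathcal N(0,I)$. Among laws with mean $m$ and covariance $\Sigma$, the Gaussian one minimizes this relative entropy. The eigenvalues $\lambda$ of $\Sigma$ therefore satisfy

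$$|m|^2+\sum_\lambda(\lambda-1-\log\lambda)\le2p.$$

The summand is at least $(\lambda-1)^2/8$ for $\lambda\le2$, and at least $(\lambda-1)/4$ for $\lambda>2$. Splitting the spectrum at $2$ gives $I-\Sigma=Q_1-Q_2$, with

$$\|Q_1\|\le1,\qquad|Q_1|^2\le16p,\qquad Q_2\succeq0,\qquad\operatorname{tr}(mm^\top+Q_2)\le10p.\tag{7}$$

**Replacing the mean by the covariance.** We now regard $p,m,\Sigma,Q_1,Q_2$ as functions of $\Pi$. The quantity to bound is $\mathbb EF_{mm^\top}(x)$. Applying (6) directly to $mm^\top$ would give $p^3$, since this matrix can have operator norm of order $p$. An exact identity avoids that loss.

Because $x$ and $Z$ are independent and $F^{(4)}_Q$ is linear in $Q$,

$$\mathbb E\,F^{(4)}_{ZZ^\top-I}(x)=0.$$

Because $\Pi$ is a rectangle, $\mathbb E[ZZ^\top\mid\Pi,x]=mm^\top+\Sigma$. Therefore

$$\mathbb E\,F^{(4)}_{mm^\top}(x)=\mathbb E\,F^{(4)}_{I-\Sigma}(x)=\mathbb E\,F^{(4)}_{Q_1}(x)-\mathbb E\,F^{(4)}_{Q_2}(x).$$

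Also $F_{Q_2}\ge0$, so $-F^{(4)}_{Q_2}\le F^{(2)}_{Q_2}$. It follows that

$$\mathbb E\langle\tilde\theta,m\rangle^2\le\mathbb E\Big[F^{(2)}_{mm^\top+Q_2}(x)+F^{(4)}_{Q_1}(x)\Big].\tag{8}$$

On a fixed rectangle, Hölder's inequality gives, for every function $f$,

$$\mathbb E[f(x)\mid x\in A]\le\nu_J(A)^{-1/p}\|f\|_p\le e\|f\|_p.$$

By (5), (6) and (7), the bracket in (8) has conditional expectation at most $Cp^2$ given $\Pi$. Finally, there are at most $2^b$ rectangles, so $\mathbb P(p>2+b\log2+s)\le e^{-s}$ for all $s\ge0$. Thus $\mathbb Ep^2\le C(b+1)^2$. ∎

### 2.5 Proof of Lemma 5

We use three published inequalities, each valid for $p\ge2$.

**(a)** If $x$ has independent coordinates in $\{\pm1\}$, then $\|f-\mathbb Ef\|_p\le C\sqrt p\,\|\,|\nabla f|\,\|_p$. This follows from Theorem 2 of Boucheron et al. (2005) applied to $\pm f$, since resampling $x_i$ changes $f$ by at most $2|\partial_if|$.

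**(b)** The same inequality holds for smooth functions on $\mathbb R^n$ under a density $e^{-U}$ with $\nabla^2U\succeq I$ (Bakry and Émery, 1985; Aida and Stroock, 1994).

**(c)** For independent standard Gaussian vectors $G_1,\dots,G_d$ with $d\le4$, Latała (2006) proved

$$\|\langle T,G_1\otimes\dots\otimes G_d\rangle\|_p\le C\sum_{\mathcal P}p^{\#\mathcal P/2}\|T\|_{\mathcal P}.$$

Here $\mathcal P$ ranges over the partitions of $\{1,\dots,d\}$, and $\|T\|_{\mathcal P}\le|T|$ is the injective norm of $T$ after its indices are grouped according to $\mathcal P$.

Let $\Gamma=J+I/4$, whose spectrum lies in $[1/8,3/8]$. Given $x$, draw $\xi\sim\mathcal N(\Gamma x,\Gamma)$. The joint density of $(x,\xi)$ is proportional to

$$\exp\big(\langle\xi,x\rangle-\xi^\top\Gamma^{-1}\xi/2\big).$$

Given $\xi$, the $x_i$ are therefore independent with means $\tanh\xi_i$. The density of $\xi$ is proportional to $e^{-U}$, where

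$$U(\xi)=\xi^\top\Gamma^{-1}\xi/2-\sum_i\log\cosh\xi_i,\qquad\nabla^2U\succeq(8/3-1)I.$$

Moreover, $\partial_{\xi_i}\mathbb E[f\mid\xi]=(1-\tanh^2\xi_i)\,\mathbb E[\partial_if\mid\xi]$.

Apply (a) to $f$ conditionally on $\xi$, and apply (b) to $\mathbb E[f\mid\xi]$. With Jensen's inequality, this gives for every $f$

$$\|f-\mathbb Ef\|_p\le C\sqrt p\,\|\,|\nabla f|\,\|_p\le C\|\langle\nabla f(x),G_1\rangle\|_p.$$

Now fix $G_1$, apply the same bound to the centered function $\langle\nabla f,G_1\rangle$, and continue. After $d$ steps,

$$\|f\|_p\le C\|\langle\nabla^df,G_1\otimes\dots\otimes G_d\rangle\|_p.$$

Inequality (c) finishes the proof, since only the partition into singletons has $d$ parts. ∎

## 3 Extension to an Alternative Storage Scheme

Suppose now that node $t$ stores its feature $X_t$ and its links $(e_{j,t})_{j<t}$ to earlier nodes, as an article in a citation network does. Each node has a private channel to a coordinator, who decides adaptively who speaks next and who outputs $\hat g$. A node's messages depend on its data, the shared randomness and the history of its own channel. The budget $b$ counts the bits on all channels.

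**Proposition 6.** *Let $n\le b\le n^2$ and $2\le K\le\sqrt b$. In this model, the minimax expected excess risk lies between $cK/\sqrt b$ and $CK/\sqrt b$. The lower bound holds for distributions with a reflexive Bayes rule.*

Here one bit is worth only a constant number of sampled pairs. The term of order $\sqrt{V/B}$ obtained by Papa et al. (2016) for $B$ pairs and VC-dimension $V$ is thus optimal among all protocols, up to logarithms. For fixed $K$, the rate $1/n$ costs order $n^2$ bits, against order $n$ in Section 1. The proof uses the fact that each edge is stored at only one endpoint.

*Proof.* For the upper bound, the coordinator collects the features and induced subgraph of the first $m=\lfloor\sqrt b\rfloor$ nodes. This takes $m\lceil\log_2K\rceil+\binom m2\le m^2$ bits, and (2) applies.

For the lower bound, use the features of Section 2.2 with $2\eta-1=(h+\tau_uxx')/2$. Implication (3) still holds, with the same proof. We show that $L^2=Cb$ is admissible, so that we may take $h=cK/\sqrt b$.

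Generate the labels as follows. Put each pair $(j,t)$ of block $u$ in a set $S$ independently with probability $\tau_u$. Let $s_{jt}=\theta_{jt}$ on $S$ and $s_{jt}=z_{jt}$ off $S$, where $z$ consists of independent uniform signs. With probability $1/2$, set $2e_{j,t}-1=s_{jt}$, and otherwise use an independent sign of mean $h$. We condition throughout on this last randomization, on $(\gamma_i)$ and on the shared randomness.

Biasing $z$ by $\delta\theta$ on block $u$ increases $\tau_u$ by $(1-\tau_u)\delta$. If $\mathcal A_u$ is the event defining $p_u$, then

$$\partial_up_u=\frac1{1-\tau_u}\,\mathbb E\Big[\mathbb I_{\mathcal A_u}\sum_{(j,t)\in u\setminus S}\theta_{jt}z_{jt}\Big].$$

Let $\Pi$ be the whole transcript, and put

$$\zeta_t=\mathbb E\Big[\sum_{j<t:\,(j,t)\notin S}\theta_{jt}z_{jt}\ \Big|\ x,S,\Pi\Big].$$

As in Section 2.3, introduce one Rademacher sign per block and absorb it into $z$. Since $\tau_u\le1/2$, it remains to prove $\mathbb E(\sum_t\zeta_t)^2\le Cb$.

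Given $(x,S)$, each partial transcript defines a product set in the rows $z_t=(z_{jt})_{j<t}$. The martingale that ends at $\zeta_t$ therefore starts at zero and moves only when node $t$ speaks. Different martingales move at different steps, so the $\zeta_t$ are orthogonal.

Fix $t$. Condition on $S$, on $x_t$ and on those $x_j$ with $(j,t)\in S$, and drop the index $t$ from $\theta$ and $z$. The remaining coordinates of $\theta$ and $z$ are independent uniform signs. Let $\Pi_t$ be the history of channel $t$. Each value of $\Pi_t$ defines a rectangle between $z$ and all the other data. Hence $\theta$ and $z$ are independent given $\Pi_t$, and $\zeta_t=\mathbb E[\langle\theta,z\rangle\mid\theta,\Pi_t]$. Define

$$\alpha_j=\mathbb E[\theta_j\mid\Pi_t,\theta_{<j}],\qquad\beta_j=\mathbb E[z_j\mid\Pi_t,z_{>j}],\qquad\rho_j=(\theta_j-\alpha_j)(z_j-\beta_j).$$

The $\rho_j$ are orthogonal and satisfy $\mathbb E[\rho_j\mid\theta,\Pi_t]=0$. For $i\ne j$ we have $\mathbb E[\theta_iz_i\rho_j]=0$, through the first factor of $\rho_j$ if $i<j$ and through the second if $i>j$. Finally,

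$$\mathbb E[\theta_jz_j\rho_j]=\mathbb E\rho_j^2=\mathbb E[(1-\alpha_j^2)(1-\beta_j^2)].$$

Consequently,

$$\mathbb E\zeta_t^2\le\mathbb E\Big(\langle\theta,z\rangle-\sum_j\rho_j\Big)^2\le\sum_j\mathbb E[\alpha_j^2+\beta_j^2]\le2I(\theta;\Pi_t)+2I(z;\Pi_t)\le4H(\Pi_t),$$

where the third inequality uses Pinsker's inequality and the chain rule.

If $b_t$ bits cross channel $t$, then $\Pi_t$ is encoded by $b_t$ symbols giving a bit and its direction, followed by an end marker. Thus $H(\Pi_t)\le(\mathbb Eb_t+1)\log5$. Removing the conditioning and summing over $t$ gives $C(b+n)\le 2Cb$. ∎
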